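# SOFT PENALTIES AS HARD CONSTRAINTS: LOCAL LIMIT THEORY FOR TOTAL VARIATION PENALIZED RÉNYI DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive pointwise limit distributions for the univariate density estimators that combine a Rényi criterion with an $L_1$ penalty on the $m$th derivative of the transformed density, for every $m\ge2$ and every real exponent $\alpha$. The true density must be positive and $m$ times continuously differentiable near the point of interest; elsewhere a polynomial tail bound suffices. The penalty weight ranges over $(\log n/n)^m\ll\lambda\ll(\log n)^{-m}$.

Below the critical order $n^{-2m/(2m+1)}$ the limit law depends only on $m$, and yields confidence intervals. At the critical order it belongs to a one parameter family. Above it, wherever the $m$th derivative of the transformed true density is nonzero, the rate is $n^{-m/(2m+1)}$ and the limit does not involve $\lambda$. On compact intervals of such points, once $\lambda$ exceeds the critical order by a logarithmic factor, the estimate obeys a shape constraint that was never imposed, and its dependence on $\lambda$ is exponentially small. For $\lambda\ge n^{-m/2}$ the limit laws extend to locally adaptive regression splines with equispaced design and sub-Gaussian errors. In that setting they give the knot spacing conjectured by Mammen and van de Geer.

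## 1. Introduction

Grenander (1956) and Good (1971) offered two remedies for the unboundedness of the nonparametric likelihood: restrict the shape of the density, or charge for its roughness. Koenker and Mizera (2018) place both in a single Rényi family. They contrast the hard penalties of shape constraints, which need no tuning, with soft total variation penalties, which require a weight $\lambda$, a derivative order $m$ and an exponent $\alpha$. Their examples leave open how these three choices affect the estimate in large samples.

For shape constraints there is a detailed local theory, due to Prakasa Rao (1969), Groeneboom, Jongbloed, and Wellner (2001a,b), Balabdaoui, Rufibach, and Wellner (2009) and, for Rényi criteria, Han and Wellner (2016). For total variation penalties the theory is mostly global. See Mammen and van de Geer (1997), Tibshirani (2014) and Guntuboyina, Lieu, Chatterjee, and Sen (2020) for regression, and Bassett and Sharpnack (2019) and Ki, Kim, and Guntuboyina (2026) for densities. Hou, Zhao, Li, and van der Laan (2026) propose delta method intervals for a log-spline version of the density estimator.

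The case $m=1$ is exceptional, because the solution is a taut string. Mammen and van de Geer (1997) obtained local results for it, and observed that it behaves like isotonic regression where the signal is monotone; see also Davies and Kovac (2001). The preprints arXiv:2612.47023 and arXiv:2612.50448 give further limit laws for $m=1$, and the second gives confidence intervals.

No such explicit solution is available for $m\ge2$. Balabdaoui and Wellner (2007) record that pointwise limit theory for these splines was lacking, and that the conjecture of Mammen and van de Geer on the spacing of their knots was open. Chatterjee (2024) points to the same obstacle, and obtains pointwise bounds for a different estimator.

We supply a local theory for every $m\ge2$, at points near which the density is positive and $C^m$. Theorem 1 gives the limit laws. Theorem 2 shows that, where the $m$th derivative of the transformed density does not vanish, the soft penalty acts as a hard one over a very wide range of $\lambda$. Theorem 3 treats regression.

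The proofs bypass spline interpolation. They use a local energy method of the kind employed to bound the supports of solutions of free boundary problems (Antontsev, Díaz, and Shmarev, 2002). All proofs are in the Appendix.

## 2. The Primal Problem and Its Tube

Fix an integer $m\ge2$ and $\alpha\in\mathbb R$. For $\alpha\ne1$ let $\beta=\alpha/(\alpha-1)$. As in Koenker and Mizera (2018), put

$$
\psi(y)=\begin{cases}\max(-y,0)^\beta/\beta,&\alpha>1,\\ e^{-y},&\alpha=1,\\ -y^\beta/\beta,&\alpha<1,\ \alpha\ne0,\\ -\log y,&\alpha=0.\end{cases}
$$

In the last two cases $\psi=+\infty$ on $(-\infty,0)$, and $\psi(0)$ is the limit from the right.

Let $\mathbb Q_n$ be the empirical measure and $\Omega$ a compact interval containing the sample. We consider

$$
\min_g\ \Phi(g)=\int g\,d\mathbb Q_n+\int_\Omega\psi(g)\,dx+\lambda\|g^{(m)}\|. \tag{P}
$$

The minimum is over continuous $g$ whose $m$th distributional derivative is a finite signed measure on the interior of $\Omega$, and $\|\cdot\|$ is the total variation norm. A solution $\hat g$ yields the estimate $\hat f=-\psi'(\hat g)$. The *knots* are the points of the support of $\hat g^{(m)}$. When $\alpha=1$, the case $m=2$ is the estimator of Koenker and Mizera (2007), and $m=3$ gives shrinkage toward the Gaussian.

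Our standing assumption is the following.

**(A)** The observations are i.i.d. from $P$. On an open interval $O$, $P$ has a positive density $f_0\in C^m(O)$. For some $C$, the length of $\Omega$ is at most $n^C$ with probability tending to one.

The convex hull of the sample qualifies as $\Omega$ whenever $E|X|^\delta<\infty$ for some $\delta>0$. On $O$ we define $g_0$ by $f_0=-\psi'(g_0)$. The weight always lies in a nonrandom range $[\underline\lambda_n,\overline\lambda_n]$ with

$$
\underline\lambda_n^{1/m}\,n/\log n\to\infty,\qquad \overline\lambda_n^{1/m}\log n\to0. \tag{1}
$$

Statements about $\hat g$ apply to any measurable choice of solution.

**Proposition 1.** *Assume (A), and let $J\subset O$ be a compact interval. With probability tending to one, the following hold for all $\lambda$ in the range (1) simultaneously. Problem (P) has a solution, and every solution satisfies*

$$
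\sup_J|\hat g-g_0|+\lambda|\hat g^{(m)}|(J)\le\delta_n
$$

*for a nonrandom sequence $\delta_n\to0$. Moreover, on the interior of $J$ there is a continuous function $U$ with*

$$
\begin{gathered}(-1)^mU^{(m)}=\mathbb Q_n-\hat f,\qquad 0\le U\le2\lambda,\\ U=0\text{ on }\operatorname{supp}\hat g^{(m)}_+,\qquad U=2\lambda\text{ on }\operatorname{supp}\hat g^{(m)}_-.\end{gathered}\tag{D}
$$

Condition (D) is a local form of the familiar dual problem; see Koenker and Mizera (2008). It confines the $m$-fold integrated residual to a tube of width $2\lambda$. The dual of the shape constraint $g^{(m)}\ge0$ has the same form, with the upper wall removed. We shall see that where $g_0^{(m)}>0$ a wide tube is never touched from above.

## 3. A Stationary Limit Problem

Let $W$ be a two-sided standard Brownian motion. Given $\Lambda\in(0,\infty]$ and $\kappa\in\mathbb R$, we seek continuous functions $u,U$ on $\mathbb R$, with $\mu=u^{(m)}+\kappa\,dt$ a locally finite signed measure, such that

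$$
\begin{gathered}(-1)^mU^{(m)}=u+W',\qquad 0\le U\le2\Lambda,\\ U=0\text{ on }\operatorname{supp}\mu_+,\qquad U=2\Lambda\text{ on }\operatorname{supp}\mu_-,\\ \int_{-R}^Ru^2=o(R^{2m+1})\quad\text{as }R\to\infty.\end{gathered}\tag{L}
$$

For $\Lambda=\infty$ this requires $\mu\ge0$. Formally, $u$ is the error made in denoising $\kappa t^m/m!$, observed in white noise on the whole line, with penalty weight $\Lambda$.

**Proposition 2.** *Let $\Lambda=1$ and $\kappa\in\mathbb R$, or let $(\Lambda,\kappa)=(\infty,1)$. Almost surely (L) has a solution, and its component $u=u_{\Lambda,\kappa}$ is unique. The process $u_{\Lambda,\kappa}$ is stationary, and its marginal law is nondegenerate. The law of $u_{1,0}$ is symmetric.*

For $m=2$ and $\Lambda=\infty$, the conditions in the first two lines of (L) are, up to scale, those defining the "invelope" of Groeneboom, Jongbloed, and Wellner (2001a). Balabdaoui and Wellner (2007) study the one-sided process of general order under an interpolation conjecture, which is not needed here.

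## 4. Three Regimes

Fix $x_0\in O$ and a sequence $\lambda_n$ in the range (1). Put

$$
\sigma^2=f_0(x_0),\qquad\gamma=\psi''(g_0(x_0))\,g_0^{(m)}(x_0),\qquad\tau_n=\lambda_n(n/\sigma^2)^{2m/(2m+1)}.
$$

Explicitly, $\gamma$ is the value at $x_0$ of $f_0^{2-\alpha}(f_0^{\alpha-1})^{(m)}/(1-\alpha)$, or of $-f_0(\log f_0)^{(m)}$ when $\alpha=1$. For the scales $h_n$ specified below, let

$$
\epsilon_n=\frac{\sigma}{\sqrt{nh_n}},\qquad Z_n(t)=\frac{(f_0-\hat f)(x_0+h_nt)}{\epsilon_n}.
$$

The symbol $\Rightarrow$ denotes convergence in law in $C^{m-2}$ on every compact interval.

**Theorem 1.** *Assume (A).*

*(i) Suppose that $\lambda_n$ is nonrandom and $\tau_n\to\tau\in[0,\infty)$. With $h_n=(n\lambda_n^2/\sigma^2)^{1/(2m-1)}$,*

$$
Z_n\Rightarrow u_{1,\kappa},\qquad\kappa=\gamma\,\tau^{(2m+1)/(2m-1)}.
$$

*(ii) Suppose that $\gamma\ne0$ and $\tau_n\to\infty$ in probability; here $\lambda_n$ may depend on the data in any way. With $h_n=(\sigma^2/(n\gamma^2))^{1/(2m+1)}$, so that $\epsilon_n=|\gamma|^{1/(2m+1)}(\sigma^2/n)^{m/(2m+1)}$,*

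$$
Z_n\Rightarrow\operatorname{sign}(\gamma)\,u_{\infty,1}.
$$

*(iii) In case (ii), and in case (i) if $\kappa\ne0$, consider the distances from $x_0$ to the nearest knots on its left and on its right. Multiplied by $n^{1/(2m+1)}$, both are bounded away from zero and infinity in probability.*

The exponent $\alpha$ enters only through $\gamma$, and disappears when $\tau=0$. The weight disappears in case (ii). There the penalized estimator pays no first order price for oversmoothing, even when $\lambda$ decays only logarithmically. A quadratic roughness penalty, by comparison, generally incurs a bias that grows with its weight.

The case $\tau=0$ permits inference without estimating any derivative.

**Corollary 1.** *Assume (A), and let $\lambda_n$ be nonrandom, in the range (1), with $\lambda_nn^{2m/(2m+1)}\to0$. If $q$ is a continuity point of the law of $|u_{1,0}(0)|$, then the interval*

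$$
\hat f(x_0)\pm q\,\big(\hat f(x_0)/n\big)^{m/(2m-1)}\lambda_n^{-1/(2m-1)}
$$

*covers $f_0(x_0)$ with probability tending to $\Pr(|u_{1,0}(0)|\le q)$.*

The length of this interval is of order $n^{-m/(2m+1)}\tau_n^{-1/(2m-1)}$, and $\tau_n$ may tend to zero arbitrarily slowly.

## 5. Norm Constraints as Shape Constraints

Slightly above the critical order, the loss of dependence on $\lambda$ is almost exact. Put

$$
\ell_n=(\log n/n)^{1/(2m+1)}.
$$

Let $J\subset J_1\subset O$ be compact intervals, with $J$ in the interior of $J_1$. Call $\tilde g$ *shape constrained on $J_1$* if two conditions hold. First, $\tilde g^{(m)}\ge0$ in the interior of $J_1$. Second, no perturbation that is supported in this interior and preserves this inequality lowers the criterion (P) with $\lambda=0$. For $m=2$, examples are the log-concave maximum likelihood estimator and the Rényi estimators of Koenker and Mizera (2010), once the hull of the sample contains $J_1$.

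**Theorem 2.** *Assume (A) and $g_0^{(m)}>0$ on $O$. There are $c,C>0$ such that, with probability tending to one, the following hold for all $\lambda,\lambda'\in[C\ell_n^{2m},\overline\lambda_n]$ simultaneously.*

*(a) We have $\hat g_\lambda^{(m)}\ge0$ on $J$ and $\sup_J|\hat f_\lambda-f_0|\le C\ell_n^m$. Every subinterval of $J$ of length $C\ell_n$ contains a knot.*

*(b) We have*
$$\sup_J|\hat f_\lambda-\hat f_{\lambda'}|\le e^{-c/\ell_n}.$$

*(c) The bound in (b) also holds with $\hat f_{\lambda'}$ replaced by $-\psi'(\tilde g)$, for any given estimator $\tilde g$ that is shape constrained on $J_1$ and converges to $g_0$ uniformly on $J_1$, in probability.*

*If $g_0^{(m)}<0$ on $O$, the same holds with the signs of the $m$th derivatives reversed.*

No global shape is assumed. The penalty finds the appropriate constraint separately on each interval where $g_0^{(m)}$ has a fixed sign.

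## 6. Some Examples

### 6.1. Log-Concave Densities

Take $m=2$ and $\alpha=1$. Let $f_0$ be log-concave, with $(\log f_0)''$ continuous and negative on $O$. The log-concave maximum likelihood estimator is uniformly consistent on compact subsets of $O$ (Dümbgen and Rufibach, 2009, Theorem 4.1).

Theorem 2 therefore applies. On $J$, with probability tending to one, this estimator and the penalized one differ by at most $\exp\{-c(n/\log n)^{1/5}\}$ for every

$$
C(\log n/n)^{4/5}\le\lambda\le\overline\lambda_n .
$$

This includes Gaussian data, although the Gaussian density has infinite penalty on the whole line. It also identifies the limit in Theorem 1(ii), for these $m$ and $\alpha$, with that of Balabdaoui, Rufibach, and Wellner (2009).

### 6.2. Cauchy Tails

Koenker and Mizera (2018) conjecture that smaller exponents suit heavier tails. For $m=2$ and the standard Cauchy density,

$$
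\gamma=2f_0(x_0)\,\frac{1+(1-2\alpha)x_0^2}{(1+x_0^2)^2}.
$$

In regime (ii), at $|x_0|\ne1$, the error scale for $\alpha=1$ is $|1-x_0^2|^{1/5}$ times that for $\alpha=1/2$. The Hellinger exponent thus has the smaller limiting error exactly when $|x_0|>\sqrt2$. The exponent $\alpha=0$ goes too far, inflating the Hellinger scale by $(1+x_0^2)^{1/5}$.

## 7. Locally Adaptive Regression Splines

Let $Y_i=g_0(i/n)+\xi_i$ for $1\le i\le n$. The errors are i.i.d., centered and sub-Gaussian, with variance $\sigma^2>0$. The estimator of Mammen and van de Geer (1997) minimizes

$$
\frac1{2n}\sum_{i=1}^n\big(Y_i-g(i/n)\big)^2+\lambda\|g^{(m)}\|
$$

over functions on $[0,1]$.

**Theorem 3.** *Let $g_0$ be bounded on $[0,1]$ and $C^m$ near $x_0\in(0,1)$. Let $\lambda_n$ lie in the range (1), with $\underline\lambda_n\ge n^{-m/2}$. Then all three parts of Theorem 1 hold with $\gamma=g_0^{(m)}(x_0)$ and $Z_n(t)=\epsilon_n^{-1}(\hat g-g_0)(x_0+h_nt)$.*

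Since $n^{-m/2}\ll n^{-2m/(2m+1)}$, all three regimes occur. Part (iii) establishes the conjectured knot spacing for this design.

## 8. Conclusion

Where the transformed density is smooth and its $m$th derivative is nonzero, a total variation penalty above the critical order behaves as a shape constraint whose direction is chosen by the data. Below the critical order it has a pivotal limit.

Several questions remain. We have not treated points with $\gamma=0$ above the critical order, grid approximations of the integral in (P), or multivariate penalties. The limit laws are characterized by (L), but their quantiles have yet to be tabulated.

## Appendix A. Proofs

Positive constants $c,C$ may change from line to line. We use two standard consequences of Taylor's formula. On an interval $I$, for $0<\ell\le|I|$, $0\le j<m$ and $p\in\{1,2\}$,

$$
\ell^j\|\phi^{(j)}\|_p\le C\big(\|\phi\|_p+\ell^m\|\phi^{(m)}\|_p\big),\tag{2}
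$$

$$
\ell^{j+1}\|\phi^{(j)}\|_\infty\le C\big(\|\phi\|_1+\ell^m\|\phi^{(m)}\|_1\big).\tag{3}
$$

The $L_1$ norm of a measure is its total variation.

Bernstein's inequality and a union bound over a grid of mesh $1/n$ give the following. With probability tending to one, all intervals $I$ in a given compact part of $O$ satisfy

$$
|\mathbb Q_n(I)-P(I)|\le C\Big(\sqrt{|I|\log n/n}+\log n/n\Big).\tag{4}
$$

### Proof of Proposition 1

*Step 1: a crude bound.* With probability tending to one, the sample contains $m$ points at mutual distances at least $c$. Put

$$N=\int|g|\,d\mathbb Q_n+\lambda\|g^{(m)}\|,\qquad M=\sup g_-.$$

Since $\lambda\ge n^{-m}$ eventually, Taylor's formula and Lagrange interpolation at these points give $\|g^{(j)}\|_\infty\le n^CN$ for $j<m$.

For some $\delta\in(0,1)$ we have $\psi(y)\ge cy_-^{1+\delta}-C(1+y_+)^{1-\delta}$. Hence

$$
\Phi(g)\ge N-2M+c\int g_-^{1+\delta}-n^C(1+N)^{1-\delta}.
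$$

If $M>N/4$, the bound on $g'$ shows that $g\le-M/2$ on an interval of length $n^{-C}$. Then $c\int g_-^{1+\delta}\ge2M-n^C$. Whether or not $M>N/4$, therefore,

$$\Phi(g)\ge N/2-n^C(1+N)^{1-\delta}.$$

As $\Phi(1)\le n^C$, we have $N\le n^C$ on the set $\{\Phi\le\Phi(1)\}$. The Arzelà–Ascoli theorem and lower semicontinuity give a solution. Every solution has $\|\hat g^{(m)}\|$ and $\|\hat g^{(j)}\|_\infty$, $j<m$, at most $n^C$.

*Step 2: local consistency.* Put $L=K\lambda^{1/m}$. By (1) we can let $K=K_n\to\infty$ so slowly that, uniformly over the range of $\lambda$,

$$
L\log n\to0,\qquad\lambda\le K^{-2m},\qquad\sqrt{\log n/(nL)}\le K^{-m}.
$$

Choose a compact interval $J_1\subset O$ and a smooth function $0\le\rho\le1$, supported in the interior of $J_1$ and equal to one near $J$. For $y\in J$ let

$$\chi_0(x)=1/\cosh((x-y)/L),\qquad\chi=\rho\chi_0.$$

Then $|\chi^{(j)}|\le CL^{-j}\chi_0$. Write $z=\hat g-g_0$ and

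$$
a_j=L^{j-1}\int_{J_1}\chi_0\,|z^{(j)}|,\qquad0\le j\le m.
$$

Split $J_1$ into pieces of length between $L$ and $2L$. On each piece $\chi_0$ is comparable to a constant, so (2) gives, for every $\eta>0$,

$$a_j\le\eta a_m+C_\eta a_0,\qquad j<m.$$

Compare $\hat g$ with $(1-\chi)\hat g+\chi g_0$. Convexity of $\psi$ and Leibniz's rule give

$$
\int\chi B+\lambda\int\chi|z^{(m)}|\le C\lambda L+C\lambda\sum_{j<m}\int|\chi^{(m-j)}z^{(j)}|+\Big|\int\chi z\,d(\mathbb Q_n-P)\Big|,
$$

where

$$B=\psi(\hat g)-\psi(g_0)-\psi'(g_0)z\ge c\min(z^2,|z|).$$

Integration by parts on each piece, together with (4), bounds the last term by $CLK^{-m}(a_0+a_1)$. After inserting the lower bound for $B$, we may replace $\chi$ by $\chi_0$ on the left. By Step 1 this costs at most $n^Ce^{-c/L}\le\lambda L$.

Now divide by $L$. Since $\min(z^2,|z|)$ is comparable to a convex function of $|z|$, Jensen's inequality gives

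$$
c\min(a_0^2,a_0)+K^{-m}a_m\le C\lambda+CK^{-m}\sum_{j<m}a_j\le C\lambda+\tfrac12K^{-m}a_m+CK^{-m}a_0.
$$

It follows that

$$
a_j\le CK^{-m},\qquad0\le j\le m.\tag{5}
$$

By (3), $|z(y)|\le CK^{-m}$. Also $\lambda|z^{(m)}|([y-L,y+L])\le CLK^{-2m}$. Summing over $O(1/L)$ centers $y$ proves the first claim.

*Step 3: the tube.* By Step 2, $\psi$ is smooth near the values of $\hat g$ on $J$. Let $\mu$ be the restriction of $\hat g^{(m)}$ to the interior of $J$, and put

$$
H_0(s)=\int_J\frac{(x-s)_+^{m-1}}{(m-1)!}\,(\hat f\,dx-d\mathbb Q_n).
$$

Let $\nu$ be a finite signed measure on this interior that annihilates polynomials of degree less than $m$. It is the $m$th derivative of a function vanishing outside $J$. Perturbing $\hat g$ by small positive multiples of that function shows that $\nu=0$ minimizes

$$
\Psi(\nu)=\lambda\|\mu+\nu\|-\int H_0\,d\nu
$$

among such measures.

The infimum of $\Psi$ subject to prescribed moments of orders $0,\dots,m-1$ is a convex function on $\mathbb R^m$. It is finite at the origin and less than $+\infty$ near it, so it has a subgradient there. Thus there is a polynomial $\pi$ of degree less than $m$ such that $H=H_0+\pi$ satisfies

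$$
\int H\,d\nu\le\lambda\|\mu+\nu\|-\lambda\|\mu\|\qquad\text{for all }\nu.
$$

Taking $\nu=\pm\delta_s$ gives $|H|\le\lambda$. Taking $\nu=-\mu$ gives $\int H\,d\mu=\lambda\|\mu\|$. Hence $U=\lambda-H$ satisfies (D). ∎

### Three deterministic lemmas

Write $I_R=(-R,R)$ and fix $b\ge1$. In these lemmas constants depend only on $m$, $b$ and any indicated parameter. The function $\omega$ satisfies $1/b\le\omega\le b$. The function $u$ is continuous, with $u^{(m)}$ a finite measure. The smooth cutoff $0\le\chi\le1$ equals one on $I_{R/4}$, is supported in $I_{R/2}$, and has $|\chi^{(j)}|\le CR^{-j}$.

**Lemma 1.** *Suppose that $(-1)^mU^{(m)}=\omega u+W'$ on $I_R$, with $|W|\le w$. For every $\eta>0$,*

$$
\int\chi\omega u^2-\int\chi U\,du^{(m)}\le\int(\chi u)'W+\eta\int_{I_R}u^2+C_\eta\Big(R^{-2m}\int_{I_R}U^2+\frac{w^2}R\Big).
$$

*Proof.* Since $m\ge2$, both $U$ and $u$ are Lipschitz. Integration by parts gives

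$$\int U\,d(\chi u)^{(m)}=\int\chi\omega u^2-\int(\chi u)'W.$$

By Leibniz's rule, the left side equals $\int\chi U\,du^{(m)}$ plus multiples of $\int U\chi^{(m-j)}u^{(j)}$ with $j<m$. Moving all derivatives off $u$ bounds these extra terms by

$$C\|u\|_2\sum_{i<m}R^{i-m}\|U^{(i)}\|_2,$$

with norms taken on $I_R$.

Let $Y$ be the $(m-1)$-fold primitive, from zero, of $(-1)^mW$, and put $V=U-Y$. Then

$$
|Y^{(i)}|\le wR^{m-1-i}\quad(i<m),\qquad|V^{(m)}|\le b|u|.\tag{6}
$$

Apply (2) to $V$, with $\ell$ a small multiple of $R$. For every $\eta>0$,

$$
\sum_{i<m}R^{i-m}\|U^{(i)}\|_2\le\eta\|u\|_2+C_\eta\big(R^{-m}\|U\|_2+wR^{-1/2}\big).
$$

Young's inequality finishes the proof. ∎

A *system* on $I_{R_0}$ is a pair $(u,U)$ satisfying the first two lines of (L), with three changes. The equation is $(-1)^mU^{(m)}=\omega u+W'$, the function $W$ need only be bounded, and $\kappa$ may vary with $t$. We require

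$$
|\kappa|\le b,\qquad\Lambda\ge1/b,\qquad\text{and either }\Lambda\le b\text{ or }\kappa\ge1/b\text{ throughout}.
$$

With the convention $\infty\cdot0=0$, define

$$
E(R)=\frac1R\Big\{\int_{I_R}(u^2+U)+\Lambda\mu_-(I_R)\Big\},\qquad e(R)=R^{-2m}E(R).
$$

**Lemma 2.** *There are $a,C>0$ with the following property. Suppose that a system satisfies $e(R_0)\le a$, and that for some $\Xi\ge1$,*

$$\sup_{I_R}|W|\le\Xi R^{3/4},\qquad1\le R\le R_0.$$

*Then*

$$
e(R)\le C\big\{(R/R_0)^{1/2}+\Xi^4/R\big\},\qquad C\Xi^4\le R\le R_0.\tag{7}
$$

*Moreover, if $R_0\ge\max(2R,C\Xi^4)$, then $|u^{(m)}|(I_R)$ and the suprema over $I_R$ of $U$, $|U'|$ and $|u^{(j)}|$, $j<m$, are bounded in terms of $m,b,R,\Xi$ alone.*

*Proof.* Let $1\le R\le R_0$, and write $E=E(R)$, $e=e(R)$ and $w=\Xi R^{3/4}$. Suppose that $e\le1$.

The contact conditions give

$$
-\int\chi U\,du^{(m)}=\int\chi\kappa U+2\Lambda\int\chi\,d\mu_-.
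$$

Under either alternative in the definition of a system, $\kappa U\ge U/b-C$. The left side in Lemma 1 is therefore at least $cRE(R/4)-CR$. We bound the right side in two steps.

First we bound the noise term. Testing $\mu$ against a cutoff that equals one on $I_{R/2}$ and is supported in $I_R$ gives

$$
|u^{(m)}|(I_{R/2})\le C\Big\{R+R^{-m}\int_{I_R}|u|+\mu_-(I_R)\Big\}\le CR(1+E).\tag{8}
$$

Let $0<\eta\le1$, and use (2) on $I_{R/2}$ with $j=1$ and $\ell=\eta/w\le1$. Since $\ell^{m-1}\le\ell$,

$$
\Big|\int(\chi u)'W\Big|\le Cw\big\{\ell^{-1}R\sqrt E+\ell R(1+E)\big\}\le CR\big(\eta E+\eta^{-3}w^4\big).
$$

Second we bound $U$. Apply (3) to the function $V$ of (6), on subintervals of length $\theta R$ with $0<\theta\le1$. This gives

$$
\sup_{I_R}U\le CR^{2m}\big(\theta^{-1}e+\theta^{m-1/2}e^{1/2}\big)+CwR^{m-1}.
$$

Take $\theta=e^{1/(2m+1)}$, or let $\theta\to0$ if $e=0$. The first term becomes $CR^{2m}e^{2m/(2m+1)}$.

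Insert both bounds in Lemma 1 and divide by $R^{2m+1}$. Since $w^4R^{-2m}\le\Xi^4/R$,

$$
e(R/4)\le C\eta\,e(R)+C_\eta\big\{e(R)^{4m/(2m+1)}+\Xi^4/R\big\}.
$$

The exponent $4m/(2m+1)$ exceeds one. Choose first $\eta$ and then $a\le1$ so small that

$$
e(R)\le a\quad\Longrightarrow\quad e(R/4)\le\tfrac12e(R)+C_1\Xi^4/R.
$$

Let $R_k=4^{-k}R_0$. As long as $R_k\ge\max(1,2C_1\Xi^4/a)$, induction gives $e(R_k)\le a$ and

$$e(R_k)\le2^{-k}a+C_1\Xi^4/R_k.$$

Since $R^{2m+1}e(R)$ is nondecreasing, (7) follows. The last assertion follows from (7), (8), (6) and (3), used at the radius $\max(2R,C\Xi^4)$. ∎

We also need an elementary bound on intervals without knots. Suppose that $\mu$ vanishes on an interval $I$, on which $\kappa$ has constant sign and $|\kappa|\ge1/b$. A bump function $\phi$ on $I$ gives

$$c|I|\le\Big|\int\phi\kappa\Big|=\Big|\int\phi^{(m)}u\Big|\le C|I|^{1/2-m}\Big(\int_Iu^2\Big)^{1/2}.$$

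Hence

$$
\int_Iu^2\ge c|I|^{2m+1}.\tag{9}
$$

**Lemma 3.** *Suppose that $(-1)^mD^{(m)}=\omega z$ on $I_R$, and that the measure $D\,z^{(m)}$ is nonpositive. Put $G(R)=\int_{I_R}z^2$. For every $\eta>0$,*

$$
G(R/4)\le\eta G(R)+C_\eta R^{-2m}\int_{I_R}D^2.\tag{10}
$$

*There is $c_\eta>0$ such that, if every subinterval of $I_R$ of length $c_\eta R$ contains a zero of $D$, then*

$$G(R/4)\le\eta G(R).$$

*Proof.* Inequality (10) is Lemma 1 with $W=0$.

Suppose that every subinterval of length $\ell\le R/m$ contains a zero of $D$. Then every subinterval of length $2m\ell$ contains $m$ distinct zeros. By Rolle's theorem it contains a zero of each $D^{(j)}$, $j<m$. Repeated use of Poincaré's inequality gives $\int_{I_R}D^2\le C\ell^{2m}G(R)$. Insert this in (10), applied with $\eta/2$. ∎

### Rescaling the estimator

Fix a center $y\in O$ and scales $h,\epsilon>0$, and put $A=\psi''(g_0(y))$. Write $\hat U$ for the function in (D), and $\Delta$ for the distribution function of $\mathbb Q_n-P$. With $x=y+ht$, define

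$$
\begin{gathered}
u(t)=\frac{A(\hat g-g_0)(x)}\epsilon,\qquad U(t)=\frac{\hat U(x)}{\epsilon h^m},\qquad W(t)=\frac{\Delta(x)-\Delta(y)}{\epsilon h},\\
\kappa(t)=\frac{Ah^mg_0^{(m)}(x)}\epsilon,\qquad\Lambda=\frac\lambda{\epsilon h^m},\\
\omega(t)=\frac1A\int_0^1\psi''\big(g_0+s(\hat g-g_0)\big)(x)\,ds.
\end{gathered}\tag{11}
$$

Then $\omega u=(f_0-\hat f)/\epsilon$, and (D) becomes the equation and contact conditions of a system.

Take $R_0=r_0/h$, for a small fixed $r_0>0$. Proposition 1 bounds $\omega$ above and below on $I_{R_0}$. If $h^m/\epsilon$ is bounded, substitution in the definition of $e$ gives

$$
e(R_0)\le C\big\{\sup(\hat g-g_0)^2+\sup\hat U+\lambda|\hat g^{(m)}|(y-r_0,y+r_0)\big\},\tag{12}
$$

with suprema over $(y-r_0,y+r_0)$. By Proposition 1 this tends to zero, uniformly in $\lambda$ and in $y$ on compact subsets of $O$.

The substitution

$$(u,W,\kappa,U)\mapsto(-u,-W,-\kappa,2\Lambda-U)$$

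preserves the equation and the contact conditions. It reduces negative $g_0^{(m)}$ to positive $g_0^{(m)}$.

### Proof of Proposition 2 and Theorem 1

*Uniqueness.* Fix a continuous path $W$. For two solutions of (L), put $z=u_1-u_2$ and $D=U_1-U_2$. Then $(-1)^mD^{(m)}=z$.

We have $D\le0$ on $\operatorname{supp}\mu_{1+}$ and $D\ge0$ on $\operatorname{supp}\mu_{1-}$, with the opposite signs for $\mu_2$. Hence $D\,z^{(m)}=D(\mu_1-\mu_2)\le0$. Also $G(R)=o(R^{2m+1})$. Take $\eta=4^{-2m-2}$ in Lemma 3.

If $\Lambda=1$, then $|D|\le2$, and iterating (10) gives

$$G(R)\le\eta^kG(4^kR)+CR^{1-2m}.$$

Let $k\to\infty$ and then $R\to\infty$. We obtain $z=0$.

If $\Lambda=\infty$, then (9) shows that the intervals in $I_R$ free of knots of either solution have length $o(R)$. Between a knot of the first solution and a knot of the second, $D$ has a zero. Lemma 3 gives $G(R)\le\eta^kG(4^kR)$ for all large $R$ and all $k$. Again $z=0$.

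*Tightness.* Use (11) with $y=x_0$ and the scales of Theorem 1, and index the resulting functions by $n$.

- In case (i), $\Lambda_n=1$ and $h_n^m/\epsilon_n=\tau_n^{(2m+1)/(2m-1)}$. Thus $\kappa_n$ is bounded and converges to $\kappa$ locally uniformly.
- In case (ii) we may assume $\gamma>0$. Then $h_n^m/\epsilon_n=1/\gamma$ and $\Lambda_n\to\infty$ in probability. Also $\kappa_n\to1$ locally uniformly, and $1/2\le\kappa_n\le2$ on $I_{R_0}$ if $r_0$ is small.

In both cases we have a system, and $e(R_0)\le a$ with probability tending to one, by (12).

Since $h_n\to0$ and $nh_n\to\infty$, the local empirical process $W_n$ converges in law to Brownian motion on compact intervals. Doob's inequality gives $E\sup_{I_R}W_n^2\le CR$ for $R\le R_0$. Summing over dyadic $R$ shows that

$$
\Xi_n=1\vee\sup_{1\le R\le R_0}R^{-3/4}\sup_{I_R}|W_n|
$$

is bounded in probability. By Lemma 2, $(W_n,\Xi_n,u_n,U_n)$ is tight, with $u_n$ in $C^{m-2}$ and $U_n$ in $C$ on compact intervals.

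*Identification of the limit.* Take a subsequence that converges in law, and an almost surely convergent representation with limit $(W,\Xi,u,U)$. By (11), $\omega_n\to1$ locally in $C^{m-2}$. Hence $Z_n=\omega_nu_n\to u$, and the differential equation passes to the limit.

The measures $\mu_n$ have locally bounded variation and converge vaguely to $\mu$. On a compact subset of $\{U>0\}$ we eventually have $\mu_n\le0$. On a compact subset of $\{U<2\Lambda\}$ we eventually have $\mu_n\ge0$. This gives the contact conditions, also when $\Lambda=\infty$.

Since $R_0\to\infty$, (7) gives $\int_{I_R}u^2\le C\Xi^4R^{2m}$ for all large $R$. So the limit solves (L). By uniqueness, the conditional law of $u$ given $W$ is a point mass that does not depend on the subsequence. This proves parts (i) and (ii) of Theorem 1. It also proves existence in Proposition 2, since every listed pair $(\Lambda,\kappa)$ arises from some $f_0$ and $\lambda_n$.

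*Properties of the limit.* Stationarity and symmetry follow from uniqueness, by shifting $W$ or changing its sign.

If $u(0)$ were degenerate, then $u$ would be a nonrandom constant $u_*$. For $\kappa\ne0$ every point would then be a knot, making $U$ constant and $W$ linear, which is impossible. For $\kappa=0$ we have $\Lambda=1$. Boundedness of $U$ would give

$$\Big|\int\phi(t/R)\,(u_*\,dt+dW)\Big|\le CR^{1-m}$$

for a fixed bump function $\phi$. This is impossible for a Gaussian variable whose variance is proportional to $R$.

*Knots.* Suppose that $\kappa\ne0$. If $(0,R)$ or $(-R,0)$ contains no knot of $\mu_n$, then (9) gives $e(R)\ge c$. By (7), the limiting upper probability of this event tends to zero as $R\to\infty$. This is the upper bound in part (iii).

For the lower bound, note that the limit has infinitely many knots, by (9). Two choices of $U$ differ by a polynomial vanishing at all of them. Hence $U$ is unique, and therefore stationary.

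Suppose that $\{U=0\}\cup\{U=2\Lambda\}$ had positive Lebesgue measure. Then $U^{(m-1)}$ would vanish almost everywhere on it, so $W$ would agree with a $C^1$ function on a set of positive measure. At almost every point $t$ of that set, for some integer $k$, the set

$$\{s>0:|W(t+s)-W(t)|\le ks\}$$

would have density one at zero. For fixed $t$ and $k$, however, its expected measure in $(0,\delta)$ is $O(\delta^{3/2})$. By Fubini's theorem the supposition has probability zero.

Stationarity now gives $0<U(0)<2\Lambda$ almost surely. Since $U_n\to U$ locally uniformly along the representations above, a neighborhood of zero is eventually free of knots. This proves the lower bound. ∎

### Proof of Corollary 1

In Theorem 1(i) we have $\kappa=0$ and

$$\epsilon_n=(\sigma^2/n)^{m/(2m-1)}\lambda_n^{-1/(2m-1)}.$$

Since $\hat f(x_0)\to\sigma^2$ in probability, Slutsky's lemma applies. ∎

### Proof of Theorem 2

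Choose a compact interval $J'$ in the interior of $J_1$, with $J$ in the interior of $J'$.

*Part (a).* For each $y\in J'$, use (11) with $h=\ell_n$ and $\epsilon=\ell_n^m$. If $\lambda\ge\ell_n^{2m}$, then $\Lambda\ge1$, and $\kappa$ lies between two positive constants. By (4), the noise condition of Lemma 2 holds with one constant $\Xi$ for all $y$. By (12), so does the condition $e(R_0)\le a$.

Lemma 2 therefore gives

$$U(0)+|u(0)|+|u'(0)|\le C_0,$$

with $C_0$ independent of $y$ and $\lambda$. If $\Lambda\ge C_0$, the upper wall is never touched, and $\hat g^{(m)}\ge0$ on $J'$. The bound on $u(0)$ gives the uniform rate. Finally, (7) and (9), used at a sufficiently large constant radius, give a knot within distance $C\ell_n$ of every $y$. This proves (a) on $J'$.

*Part (b).* Return to the original units, and put

$$z=\hat g_\lambda-\hat g_{\lambda'},\qquad D=\hat U_\lambda-\hat U_{\lambda'}.$$

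By (D), $(-1)^mD^{(m)}=\omega z$, with $\omega$ between two positive constants. By (a), on $J'$ each $\hat g^{(m)}$ is nonnegative and is carried by the zeros of the corresponding nonnegative $\hat U$. Hence $D\,z^{(m)}\le0$, and $D$ has a zero in every subinterval of length $C\ell_n$.

Apply Lemma 3 with $\eta=1/8$ and $R=C'\ell_n$, where $C'$ is large. Put $M(y)=\int_{|x-y|<R/4}z^2$. An interval of radius $R$ splits into four intervals of radius $R/4$, so

$$
M(y)\le\tfrac12\sup_{|y'-y|\le R}M(y')
$$

whenever $[y-2R,y+2R]\subset J'$. Starting from $y\in J$, this can be iterated $\lfloor c/\ell_n\rfloor$ times. Thus $\sup_JM\le e^{-c/\ell_n}$. The bound on $u'(0)$ shows that $z$ has a bounded Lipschitz constant on $J'$. After reducing $c$ we obtain $\sup_J|z|\le e^{-c/\ell_n}$, and (b) follows.

*Part (c).* We show that $\tilde g$ satisfies the conditions used above, with $\Lambda=\infty$. Work on a compact interval lying strictly between $J'$ and $J_1$.

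By uniform consistency, the measure $\mu=\tilde g^{(m)}$ charges each of $m$ fixed separated subintervals, with probability tending to one. Repeat Step 3 of the proof of Proposition 1, now with $\Psi(\nu)=-\int H_0\,d\nu$ if $\mu+\nu\ge0$, and $\Psi(\nu)=+\infty$ otherwise.

The restrictions of $\mu$ to the $m$ subintervals have linearly independent moment vectors. Otherwise some nonzero polynomial of degree less than $m$ would have a zero in each subinterval. All small moment vectors are therefore feasible, and the polynomial $\pi$ again exists.

The function $\tilde U=-(H_0+\pi)$ is nonnegative, vanishes on $\operatorname{supp}\mu$, and satisfies the differential equation in (D). Consistency gives $\sup|H_0|\to0$ in probability. Since $\tilde U$ vanishes at $m$ separated points, also $\sup\tilde U\to0$ in probability.

So the rescaled pair is a system with $\Lambda=\infty$. Here $\mu_-=0$, so (12) holds without its last term. The proofs of (a) and (b) now apply without change. ∎

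### Proof of Theorem 3

Put $\nu_n=n^{-1}\sum_i\delta_{i/n}$ and $N_n=n^{-1}\sum_i\xi_i\delta_{i/n}$. The sub-Gaussian assumption and a union bound give (4) with $N_n$ in place of $\mathbb Q_n-P$. For Lipschitz $\phi$ and any interval $I\subset[0,1]$,

$$
\Big|\int_I\phi\,(d\nu_n-dx)\Big|\le\frac Cn\Big(\sup_I|\phi|+\int_I|\phi'|\Big).\tag{13}
$$

We check the three steps of Proposition 1.

In Step 1, comparison with $g=0$ bounds the fitted values and $\|\hat g^{(m)}\|$ by $n^C$. The remaining bounds, and existence, follow as before.

In Step 2, the term $\int\chi B$ becomes

$$\tfrac12\int\chi z^2\,d\nu_n\ge\tfrac12\int\chi\min(z^2,|z|)\,d\nu_n,$$

and the noise term becomes $|\int\chi z\,dN_n|$. By (13), replacing $\nu_n$ by $dx$ in the lower bound costs at most $Cn^{-1}(a_0+a_1)$. This is no larger than the bound already used for the noise. Hence (5) holds.

Step 3 gives (D), with the equation

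$$
(-1)^m\hat U^{(m)}=z\,\nu_n-N_n=z\,dx+\Delta',\qquad\Delta'=-N_n+z(\nu_n-dx).
$$

By (5), both the supremum and the variation of $z$ on intervals of length $L$ near $x_0$ are $o(1)$. Since $L\ge n^{-1/2}$, (13) gives

$$
\Big|\int_Iz\,(d\nu_n-dx)\Big|=o(1)\Big(\frac1n+\frac{|I|}{\sqrt n}\Big),
$$

uniformly in $\lambda$ and in intervals $I$ near $x_0$.

Rescale as in (11), with $A=1$ and $\omega=1$. The last display contributes $o(R^{1/2})$ to $\sup_{I_R}|W_n|$, uniformly in $1\le R\le R_0$. Donsker's theorem and Doob's inequality for the partial sums of the $\xi_i$ then give the convergence of $W_n$ and the tightness of $\Xi_n$. The rest of the proof of Theorem 1 is unchanged. ∎
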